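# Nonadaptive Zeroth-Order Subgradient Estimation for Convex Functions Has Critical Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the fast time scale of a zeroth-order method can track a subgradient while the slow iterate is frozen. The objective is $L$-Lipschitz and convex, or $\rho$-weakly convex with $\rho\le\epsilon/\delta$. Its values are observed in Gaussian noise of variance $\sigma^2$, at points chosen before any value is seen. The task is to return a vector within $\epsilon$ of a subgradient at some point within $\delta$ of a given point. For $d\ge5$ and small $\epsilon$, we prove that the minimax number of evaluations is $\sigma^2Ld^2/(\delta^2\epsilon^3)$, up to absolute constants and a factor $\log(L/\epsilon)$. The lower bound covers every query distribution and every nonlinear use of the data. Gaussian smoothing about one randomly shifted centre attains this rate, whereas the unshifted estimator of Paul and Bhatnagar needs at least order $\epsilon^{-4}$ evaluations. Dimension five is critical. With the other parameters fixed, the minimax number is $\epsilon^{-9/4+o(1)}$ for $d=2$ and $\epsilon^{-5/2+o(1)}$ for $d=3$. For $d=4$ the exponent is at least $11/4$ and strictly below $3$; its exact value is left open.

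## I. Introduction

Consider the stochastic optimization problem

$$\min_{x\in\mathcal X} f(x):=\mathbb E[F(x,\zeta)],$$

where $f:\mathbb R^d\to\mathbb R$ is Lipschitz and only the noisy values $F(x,\zeta)$ are available. Paul and Bhatnagar [1] treat it by a two time-scale method built on Gaussian smoothing [3]. With the slow iterate frozen at $\bar x$, their fast recursion is

$$y_{n+1}=y_n+\beta(n)(\tilde g(n)-y_n),\qquad \tilde g(n)=\frac{F(\bar x+\lambda_nU_n,\zeta_n^1)-F(\bar x-\lambda_nU_n,\zeta_n^2)}{2\lambda_n}U_n, \tag{1}$$

with independent $U_n\sim\mathcal N(0,I)$. Its purpose is to deliver a subgradient.

Theorem 1 of [1] asserts that the mean of $\tilde g(n)$ is within $r(\lambda)$ of $\partial f(\bar x)$, where $r(\lambda)\to0$ uniformly in $\bar x$. This uniformity fails for $f(x)=|x|$. No other estimator can restore it, since $|x-\theta|$ and $|x+\theta|$ have opposite derivatives at $0$ and become indistinguishable as $\theta\to0$. The base point must be allowed to move. We therefore ask for a vector $\hat g$ such that

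$$\|\hat g-g\|\le\epsilon\quad\text{for some } g\in\partial f(z) \text{ with } \|z-\bar x\|\le\delta. \tag{2}$$

This is the kind of error that stochastic approximation for differential inclusions tolerates [2]. Unlike the Goldstein subdifferential, it involves no convex hull over nearby points.

Minimax gradient estimation has been studied for smooth functions. Lam, Li and Zhang [4] show that central differences are nearly optimal under a third-order Taylor bound, and Alabdulkareem and Honorio [5] prove a lower bound of order $\epsilon^{-2}$. Both concern the gradient at a prescribed point. They do not apply to (2), where the estimator may use whichever point the data describe best.

For non-smooth convex functions, Lee, Sidford and Vempala [6], building on [7], take finite differences about a random centre; a related double smoothing appears in [8]. The argument of [6] controls the oscillation of the gradient. It needs a difference width of order $\epsilon$, and so leads to order $\epsilon^{-4}$ noisy evaluations. We know of no earlier determination of the minimax rate for (2).

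Two questions arise: 1) how far can (1) be improved by changing the perturbations, the weights, or the way the values are combined, and 2) is Gaussian smoothing the right choice? Our contributions are as follows. They hold under Assumptions 1 and 2 below, for small $\epsilon$.

1. We prove that every nonadaptive estimator needs $\epsilon^{-2-\min(d-1,4)/4}$ evaluations up to a logarithm, with explicit dependence on $d,L,\sigma,\delta$ (Theorem 1).
2. We show that one random shift of the centre in (1) matches this bound, up to the logarithm, in all five parameters when $d\ge5$ (Theorem 2). Without the shift, order $\epsilon^{-4}$ evaluations are necessary (Proposition 1).
3. We construct estimators that attain the exponent of the lower bound for $d=2,3$, and an exponent below $3$ for $d=4$ (Theorem 3).

## II. Notation

We write $B(z,r)$ for the closed Euclidean ball, and $|A|$ for the volume of $A$ in the space or slice under discussion. The Clarke subdifferential is $\partial f$, and $\partial f(A)=\bigcup_{z\in A}\partial f(z)$. The Gaussian smoothing of $f$ is $f_\lambda(x)=\mathbb Ef(x+\lambda U)$, where $U\sim\mathcal N(0,I)$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

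We use three standard results.

- *John's theorem* [14]. A convex body in $\mathbb R^d$ lies between an ellipsoid and its concentric dilate by $d$, or by $\sqrt d$ if the body is symmetric.
- *Dudley's bound* [13]. A centred Gaussian process has expected supremum at most $C\int_0^\infty\sqrt{\log N(s)}\,ds$, where $N(s)$ is the covering number in its $L^2$ metric.
- *The net theorem* [12]. Given a probability measure and a family of sets of bounded VC dimension, some $O(\theta^{-1}\log(2/\theta))$ points meet every member of measure at least $\theta$.

## III. Nonadaptive Zeroth-Order Subgradient Estimation

**Assumption 1.** A query at $z\in\mathbb R^d$ returns $f(z)+\sigma\zeta$, where $\sigma>0$ and the variables $\zeta$ are independent standard Gaussians.

**Assumption 2.** The function $f$ is $L$-Lipschitz on $\mathbb R^d$, and $f+\frac\rho2\|\cdot\|^2$ is convex for some $0\le\rho\le\epsilon/\delta$.

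A *nonadaptive estimator* with budget $N$ uses a random seed to choose points $X_1,\dots,X_N\in\mathbb R^d$. It then observes the values $Y_i=f(X_i)+\sigma\zeta_i$ and returns a measurable function $\hat g$ of the values and the seed. It *succeeds* on $f$ if (2) holds with probability at least $2/3$. Let $N^*$ be the least budget of an estimator that succeeds on every $f$ satisfying Assumption 2. Only evaluations are counted, not arithmetic.

**Remark 1.** Weak convexity is the one-sided Lipschitz condition in Assumption 4 of [1]. The iterate $y_n$ of (1) is a nonadaptive estimator with budget $2n$, for any deterministic $\beta(n)$ and $\lambda_n$. Our results concern this tracking step, not the convergence of the coupled algorithm.

## IV. Sample Complexity of Subgradient Estimation

We first record two elementary facts. The first is the argument of Brøndsted and Rockafellar [9].

**Lemma 1.** Let $f$ be locally Lipschitz and $\eta\ge0$. If $f(y)\ge f(z)+\langle g,y-z\rangle-\eta$ whenever $\|y-z\|=r$, then $\operatorname{dist}(g,\partial f(B(z,r)))\le\eta/r$.

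*Proof.* For $\kappa>\eta/r$, the function $f(y)-\langle g,y-z\rangle+\kappa\|y-z\|$ is larger on the sphere than at $z$. At an interior minimizer $y$ we have $g\in\partial f(y)+B(0,\kappa)$. ∎

**Lemma 2.** A Gaussian vector $W$ with any mean and covariance $\Sigma\neq0$ satisfies $\mathbb P(\|W\|\le s)\le s\sqrt{e/\operatorname{tr}\Sigma}$.

*Proof.* We have $\mathbb Ee^{-\|W\|^2/2s^2}\le\det(I+\Sigma/s^2)^{-1/2}\le s/\sqrt{\operatorname{tr}\Sigma}$. Now apply Markov's inequality. ∎

### A. Lower Bound for All Nonadaptive Estimators

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, $d\ge2$ and $\epsilon\le cL$. Every nonadaptive estimator that succeeds on all convex $L$-Lipschitz functions has budget

$$N\ge c\,\frac{\sigma^2d^2}{\delta^2\epsilon^2}\left(\frac{L}{\epsilon\log(L/\epsilon)}\right)^{\min(d-1,4)/4}.$$

The hard function is nearly affine along thin parallel tubes of random orientation, with a random slope and a random offset in each tube. The estimator must learn the slope in one tube. Because of the offset, this takes a pair of separated queries in that tube, and such pairs are rare.

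*Proof.* After rescaling, we may take $\bar x=0$, $\delta=1$ and $L=10$. Put

$$k=\min\{d-1,\max(4,\lceil d/2\rceil)\},\qquad m=d-k,\qquad j=\min(d-1,4).$$

Then $k\ge d/2$, $k\ge j$ and $m\ge d/5$. Let $\Lambda=\log(1/\epsilon)$ and $h^2=C_2\epsilon\Lambda$, where $C_2\ge1$ is chosen below. For small $c$ we have $\sqrt\epsilon\le h\le1$.

**Step-1: A random convex function.** Let $Q$ be a uniformly random orthogonal matrix, and write $Qx=(u,v)\in\mathbb R^k\times\mathbb R^m$. Independently of $Q$, let $G_0,\dots,G_m$ be independent smooth centred Gaussian fields on $\mathbb R^k$ with covariance $b^2R(u-u')$, where

$$R(u)=e^{-\|u\|^2/2h^2},\qquad b^2=10^4\epsilon^2/m.$$

Write $G=(G_1,\dots,G_m)$, $\bar G=(G_0,G)$ and $H(u,v)=G_0(u)+\langle G(u),v\rangle$.

Let $\omega(z)$ equal $\|z\|^2/2$ for $\|z\|\le3$, and $3\|z\|-9/2$ otherwise. Let $\chi$ be a fixed smooth function of $\|x\|^2$ with values in $[0,1]$, equal to $1$ on $B(0,2)$ and to $0$ outside $B(0,5/2)$. Define

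$$f(x)=\omega(u)+\epsilon\,\omega(v)+\max\{\omega(x),1\}+\chi(x)H(u,v).$$

For $l\le2$, consider the process $\langle e_0,D^l\bar G(u)[e_1,\dots,e_l]\rangle$, where $u\in B(0,3)$ and the $e_i$ lie in unit balls. A directional derivative of $\langle e_0,\bar G\rangle$ of order $i\le3$ has standard deviation at most $Cbh^{-i}$. Hence the $L^2$ metric of the process is at most

$$Cbh^{-l}\min\Big\{1,\ \|u-u'\|/h+\sum_i\|e_i-e_i'\|\Big\}.$$

The index set has dimension at most $4d$. Dudley's bound therefore gives expected supremum at most $Cbh^{-l}\sqrt{d\log(e/h)}\lesssim\epsilon\sqrt\Lambda\,h^{-l}$. So for an absolute constant $C_1$ and $\kappa=C_1\epsilon\sqrt\Lambda$, the event

$$\mathcal E=\big\{\|D^l\bar G(u)\|_{\rm op}\le\kappa h^{-l}\ \text{ for all } u\in B(0,3),\ l=0,1,2\big\}$$

has probability at least $0.99$. Choose $C_2$ so large that $\kappa^2/h^2\le\epsilon/8$ and $\kappa/h^2$ is below a sufficiently small absolute constant.

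On $\mathcal E$, for $\|x\|\le3$, we have

$$\|\nabla_uH\|\le4\kappa/h,\qquad \|\nabla^2_{uu}H\|\le4\kappa/h^2,\qquad\|\nabla^2_{uv}H\|\le\kappa/h,\qquad\nabla^2_{vv}H=0.$$

Also, the gradient and Hessian of $\chi H$ have norm at most $C\kappa/h^2\le1$. Thus $f$ is $10$-Lipschitz. It is convex, because it is locally convex on each of the following open sets.

- On $\|x\|<2$, the Hessian form of $\omega(u)+\epsilon\omega(v)+H$ at $(p,q)$ is at least $\frac12\|p\|^2-2(\kappa/h)\|p\|\|q\|+\epsilon\|q\|^2\ge0$.
- On $\sqrt2<\|x\|<3$, the term $\max\{\omega,1\}$ has Hessian $I$, which dominates that of $\chi H$.
- On $\|x\|>5/2$, the term $\chi H$ vanishes.

**Step-2: A correct answer predicts the field.** Write $Q\hat g=(p,q)$. If $\mathcal E$ and (2) hold, then some $(u,v)\in B(0,1)$ satisfies

$$\|p-u-\nabla_uH(u,v)\|\le\epsilon,\qquad\|q-\epsilon v-G(u)\|\le\epsilon.$$

Hence $\|p-u\|\le\epsilon+4\kappa/h\le1$, and $\|G(p)-G(u)\|\le(\kappa/h)(\epsilon+4\kappa/h)\le\epsilon$. It follows that

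$$\|q-G(p)\|\le3\epsilon. \tag{3}$$

**Step-3: The posterior variance.** Condition on $Q$ and the seed, but not on $\mathcal E$, and write $QX_i=(u_i,v_i)$. Then $\bar G$ and $Y=(Y_i)$ are jointly Gaussian. Let $\Sigma(z)$ be the covariance of $G(z)$ given $Y$; it does not depend on $Y$.

Fix $z\in\mathbb R^k$ and put $w_i=\chi(X_i)^2R(u_i-z)^2$. Let $\bar v$ be the mean of the $v_i$ with weights $w_i$, or $0$ if all weights vanish. Then $\|\bar v\|\le3$. Put

$$J(z)=\sum_iw_i(v_i-\bar v)(v_i-\bar v)^\top.$$

For a unit vector $e\in\mathbb R^m$, define $t_i=\sqrt{w_i}\,\langle e,v_i-\bar v\rangle$ and

$$T=\langle e,G(z)\rangle-\langle e,\bar v\rangle G_0(z)-\frac{b^2}{\sigma}\sum_it_i\zeta_i.$$

Then $\operatorname{Cov}(T,Y_i)=b^2t_i-b^2t_i=0$ for every $i$. Moreover,

$$\operatorname{Cov}(T,\langle e,G(z)\rangle)=b^2,\qquad\operatorname{Var}T\le10b^2+b^4\,e^\top J(z)e/\sigma^2.$$

Since $T$ is independent of $Y$, it also has covariance $b^2$ with $\langle e,G(z)-\mathbb E[G(z)|Y]\rangle$. By the Cauchy–Schwarz inequality,

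$$e^\top\Sigma(z)e\ge\frac{b^2}{10+b^2\,e^\top J(z)e/\sigma^2}.$$

Summing over an orthonormal basis and using Jensen's inequality, we obtain

$$\operatorname{tr}J(z)\le m\sigma^2/b^2\quad\Longrightarrow\quad\operatorname{tr}\Sigma(z)\ge10^4\epsilon^2/11. \tag{4}$$

**Step-4: Counting pairs.** Let $W=\sum_iw_i$ and $r_{ii'}=\|X_i-X_{i'}\|$. If $W=0$ then $J(z)=0$. Otherwise, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}J(z)=\frac1{2W}\sum_{i,i'}w_iw_{i'}\|v_i-v_{i'}\|^2\le\frac12\Big(\sum_{i,i'}w_iw_{i'}r_{ii'}^4\Big)^{1/2}.$$

The parallelogram law gives $w_iw_{i'}\le R(u_i-u_{i'})$. Hence, for all $z$ simultaneously,

$$\operatorname{tr}J(z)\le\tfrac12\sqrt\Gamma,\qquad\Gamma=\sum_{X_i,X_{i'}\in B(0,3)}R(u_i-u_{i'})\,r_{ii'}^4.$$

We now average over $Q$. Let $0<r=r_{ii'}\le6$. The vector $u_i-u_{i'}$ has the law of $rPU/\|U\|$, where $P$ projects onto the first $k$ coordinates. Since $\|U\|$ is independent of $U/\|U\|$, Jensen's inequality in $\|U\|^2$ yields

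$$\mathbb E\,R(u_i-u_{i'})\le\mathbb E\exp\Big(-\frac{r^2\|PU\|^2}{2dh^2}\Big)=\Big(1+\frac{r^2}{dh^2}\Big)^{-k/2}\le\Big(\frac{8h^2}{r^2}\Big)^{j/2}.$$

The last step uses $(1+s)^{k/j}\ge ks/j$ and $jd/k\le8$. As $j\le4$, we get $\mathbb E\Gamma\le6^4N^2h^j$. So with probability at least $0.99$,

$$\sup_z\operatorname{tr}J(z)\le180Nh^{j/2}.$$

**Step-5: Conclusion.** Suppose that $180Nh^{j/2}\le m\sigma^2/b^2$. With probability at least $0.99$, the conclusion of (4) then holds for every $z$. Given $Q$, the seed and $Y$, the pair $(p,q)$ is fixed and $G(p)$ is Gaussian with covariance $\Sigma(p)$. By Lemma 2, the event (3) has probability at most

$$0.01+3\sqrt{11e}/100<0.2.$$

On the other hand, Steps 1 and 2 show that it has probability at least $0.99\cdot\frac23$. This is a contradiction. Hence $N\gtrsim\sigma^2d^2\epsilon^{-2}(\epsilon\Lambda)^{-j/4}$, and undoing the scaling proves the theorem. ∎

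### B. Gaussian Smoothing About a Shifted Centre

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\epsilon\le L$. Draw $V\sim\mathcal N(0,I)$ once. Run (1) with $\bar x$ replaced by $z$, where

$$z=\bar x+\frac{\delta}{8\sqrt d}V,\qquad\lambda_n=\lambda=\frac{\delta}{24}\sqrt{\frac{\epsilon}{Ld}},\qquad\beta(n)=\frac1{n+1}.$$

Then $y_n$ succeeds for every $n\ge32(7L^2d+\sigma^2d/\lambda^2)/\epsilon^2$. In particular,

$$N^*\lesssim\frac{\sigma^2Ld^2}{\delta^2\epsilon^3}+\frac{L^2d}{\epsilon^2}.$$

The random centre and the bound on the mean Laplacian are ideas from [6]. We use them to control the error in the subgradient inequality, which is quadratic in $\lambda$. This allows $\lambda$ to be of order $\sqrt\epsilon$.

*Proof.* **Step-1: Bias.** For every $y$, weak convexity gives, almost surely,

$$f(y)\ge f(z+\lambda U)+\langle\nabla f(z+\lambda U),y-z-\lambda U\rangle-\tfrac\rho2\|y-z-\lambda U\|^2.$$

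Average over $U$, using $\mathbb E\langle\nabla f(z+\lambda U),U\rangle=\lambda\Delta f_\lambda(z)$ and $f_\lambda(z)\ge f(z)-\rho\lambda^2d/2$. This yields

$$f(y)\ge f(z)+\langle\nabla f_\lambda(z),y-z\rangle-\tfrac\rho2\|y-z\|^2-\eta,\qquad\eta=\lambda^2(\Delta f_\lambda(z)+\rho d)\ge0.$$

With $s^2=\lambda^2+\delta^2/(64d)$, we have $\mathbb E\Delta f_\lambda(z)=\Delta f_s(\bar x)\le L\sqrt d/s\le8Ld/\delta$. Therefore $\mathbb E\eta\le9\lambda^2Ld/\delta=\epsilon\delta/64$.

By Markov's inequality, $\eta\le\epsilon\delta/8$ and $\|z-\bar x\|\le\delta/2$, except with probability $\frac18+\frac1{16}$. In that case, Lemma 1 with $r=\delta/2$ gives

$$\operatorname{dist}\big(\nabla f_\lambda(z),\partial f(B(\bar x,\delta))\big)\le2\eta/\delta+\rho\delta/4\le\epsilon/2.$$

**Step-2: Variance.** We argue as in [10]. The function $D(U)=(f(z+\lambda U)-f(z-\lambda U))/(2\lambda)$ is odd and $L$-Lipschitz. Gaussian concentration gives $\mathbb P(|D|>s)\le2e^{-s^2/2L^2}$, so $\mathbb ED^4\le16L^4$. Since $\mathbb E\|U\|^4\le3d^2$, we get

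$$\mathbb E\big[\|\tilde g(n)\|^2\,\big|\,z\big]\le7L^2d+\sigma^2d/\lambda^2.$$

Given $z$, the iterate $y_n$ is the average of $n$ independent vectors with mean $\nabla f_\lambda(z)$. Thus $\|y_n-\nabla f_\lambda(z)\|\le\epsilon/2$, except with probability $1/8$. The total failure probability is at most $5/16$. ∎

**Corollary 1.** If $d\ge5$ and $\epsilon\le\min\{cL,\ \sigma^2d/(L\delta^2)\}$, then

$$\frac{\sigma^2Ld^2}{\delta^2\epsilon^3\log(L/\epsilon)}\lesssim N^*\lesssim\frac{\sigma^2Ld^2}{\delta^2\epsilon^3}.$$

### C. Dimensions Two, Three and Four

**Theorem 3.** Fix $L,\sigma,\delta$ and let $\epsilon\to0$. Then $N^*=\epsilon^{-9/4+o(1)}$ for $d=2$, and $N^*=\epsilon^{-5/2+o(1)}$ for $d=3$. For $d=4$ there is an absolute constant $\gamma>0$ such that $N^*\le\epsilon^{-3+\gamma}$ for all small $\epsilon$.

The lower bounds come from Theorem 1. The upper bounds use the birthday paradox: among $\epsilon^{-(d-1)/4}$ small random clusters of queries, two are likely to fall in a common tube of width $\sqrt\epsilon$. Three lemmas make this work for an arbitrary convex function.

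Shrinking $\epsilon$ and $\delta$ by constant factors and rescaling, we may assume that $\bar x=0$, $L=1$ and $\rho\le\epsilon$. We then need only a vector within $150\epsilon$ of $\partial f(B(0,3))$. Put $\Phi=f+2\epsilon\|\cdot\|^2$, so that $\Phi-\epsilon\|\cdot\|^2$ is convex. Call $g$ *correct* if it is within $137\epsilon$ of $\partial\Phi(B(0,3))$. Any correct vector solves the problem.

Fix a small $\gamma>0$, and put $K=\epsilon^{-\gamma}$ and $\Lambda=\log(1/\epsilon)$. The constant exponents of $K$ below do not depend on $\gamma$, so we may assume that each fixed power $K^{-C}$ that occurs exceeds $\epsilon$. In this subsection, multiplicative constants may depend on $\sigma$ and $\gamma$. The estimator works in uniformly random orthonormal coordinates.

At a point $a\in B(0,1)$ where $\Phi$ is differentiable, define

$$D_a(z)=\Phi(a+z)-\Phi(a)-\langle\nabla\Phi(a),z\rangle.$$

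Let $t(a)\in(\epsilon/2,2]$ be the largest integer power of two not exceeding $\min_{\|z\|=1}D_a(z)$. The convex set $S_a=\{D_a\le t(a)\}$ lies in $B(0,1)$ and contains a vector of length $1/2$. Let $\|\cdot\|_a$ be the norm with unit ball $Z_a=S_a-S_a$. Since $S_a\subset Z_a\subset B(0,2)$,

$$\|z\|\le2\|z\|_a,\qquad\text{and}\qquad D_a(z)\ge t(a)\|z\|_a\ \text{ if }\|z\|_a\ge1. \tag{5}$$

Call $a$ *typical* if it has the following three properties.

- **(T1)** $D_a(z)\le K^3s^2t(a)$ whenever $\|z\|_a\le s$ and $\epsilon\le s\le K^{-2}$.
- **(T2)** $B(0,\sqrt{t(a)}/K)\subset Z_a$.
- **(T3)** Some vector $z_a$ with last coordinate $1$ has $\|z_a\|_a\le K$.

**Lemma 3.** With probability $1-o(1)$ over the coordinates, the atypical points of $B(0,1)$ have volume $O(K^{-1/2})$. Moreover, for every $x\in\mathbb R^d$,

$$\int_{\{a\text{ typical}:\ \|x-a\|_a\le K^{-3}\}}\frac{da}{|Z_a|}\lesssim\Lambda. \tag{6}$$

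*Proof.* Fix one of the $O(\Lambda)$ possible values $t$, and consider only points with $t(a)=t$. Define the symmetric convex body

$$M_x=\{z:\Phi(x+z)+\Phi(x-z)-2\Phi(x)\le2t\}.$$

This is a version of a Macbeath region, and Step-1 is the usual comparison for such regions [11].

**Step-1.** We claim that

$$x-a+\theta Z_a\subset S_a\quad\Longrightarrow\quad\theta Z_a\subset M_x\subset2Z_a. \tag{7}$$

The second difference defining $M_x$ equals $D_a(x-a+z)+D_a(x-a-z)-2D_a(x-a)$, which gives the first inclusion. If $z\in M_x$, then $D_a(x-a\pm z)\le4t$. Hence $x-a\pm z\in4S_a$, and so $z\in2Z_a$.

For $a$ as in (6), property (T1) lets us apply (7) with $\theta=K^{-3}$. Thus $a\in x+M_x$ and $|Z_a|\ge2^{-d}|M_x|$. Summing over $t$ proves (6).

**Step-2.** By John's theorem, $S_a$ contains a translate $c_a+Z_a/8$. Put $E_a=a+c_a+Z_a/16$, and let $x\in E_a$ be a point of differentiability. Then (7) holds with $\theta=1/16$. For $z\in Z_a/16$,

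$$\langle\nabla\Phi(x)-\nabla\Phi(a),z\rangle\le D_a(x-a+z)\le t.$$

As $x-a\in Z_a$, this gives $D_x(a-x)\le16t$. Therefore $a-x$ belongs to the convex set

$$W_x=\{z\in16M_x:D_x(z)\le16t\}\supset M_x.$$

Now fix $x$, and use linear coordinates in which $B(0,1)\subset M_x\subset B(0,2)$. The set $W'=(1-1/K)W_x$ omits a fraction $O(1/K)$ of $W_x$, and $W'+B(0,1/K)\subset W_x$. So $D_x$ is $O(Kt)$-Lipschitz within distance $1/(2K)$ of $W'$.

Let $s\le2K^{-2}$. The coordinate second differences of $D_x$ with step $64s$ are nonnegative. Integrating along lines shows that their integrals over $W'$ are $O(Kts^2)$. Hence they are all at most $K^2ts^2$, outside a fraction $O(1/K)$ of $W_x$. If this holds at $a-x$, then $D_a\le K^2ts^2$ on the convex hull of the points $\pm64se_i$. This hull contains $16sM_x\supset sZ_a$.

Let $\mathcal B$ be the set of $a$ for which $\max_{sZ_a}D_a>K^2ts^2$. We have shown that $|\{a\in\mathcal B:x\in E_a\}|\lesssim|M_x|/K$. Each such $a$ has $|E_a|\gtrsim|M_x|$ by (7). Consequently,

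$$|\mathcal B|=\int_{B(0,2)}\int_{\mathcal B}\frac{\mathbf 1\{x\in E_a\}}{|E_a|}\,da\,dx\lesssim\frac1K.$$

A union bound over $t$ and dyadic $s$ shows that (T1) fails on a set of volume $O(\Lambda^2/K)$.

**Step-3.** The coordinate second differences of $\Phi$ with step $2\sqrt t/K$ have integral $O(t/K^2)$ over $B(0,1)$. Where they are all at most $t$, (T2) holds by the same convex hull argument. So (T2) fails on a set of volume $O(\Lambda/K^2)$.

Finally, a fixed vector of length $1/2$ in $S_a$ has last coordinate of modulus below $1/K$ with probability $O(1/K)$. Fubini's theorem and Markov's inequality give the claim for (T3). ∎

We next describe the clusters of queries. Split the coordinates as $(u,v)\in\mathbb R^k\times\mathbb R^m$ with $k\le3$, and put

$$\mu(p,v)=\min_u\,[\Phi(u,v)-\langle p,u\rangle].$$

This function is convex in $v$, and the minimizer $u^*(p,v)$ is unique.

A *probe* with centre $b=(u_b,v_b)$ and parameters $(r,\tau,V)$ is a finite subset of the disc $B(u_b,r)\times\{v_b\}$. It contains $b$ and meets every convex subset of the disc of volume at least $V/16$. By John's theorem and the net theorem for ellipsoids, $O(\Lambda r^k/V)$ points suffice for the parameters used below.

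Each point is evaluated $O(\Lambda\tau^{-2})$ times. With probability $1-o(1)$, the resulting estimates $\hat\Phi$ in every probe are within its tolerance $\tau$ of $\Phi$. We work on this event.

For $p\in\mathbb R^k$, put $\varphi(u)=\Phi(u,v_b)-\langle p,u\rangle$. Define $\hat\varphi$ on the probe in the same way from $\hat\Phi$, and let $\hat\mu_b=\min\hat\varphi$. The probe *resolves* $p$ if both of the following hold.

- Its points with $\hat\varphi\le\hat\mu_b+3\tau$ have a convex hull of volume at least $V$.
- Its points with $\hat\varphi\le\hat\mu_b+5\tau$ lie in $B(u_b,r/4)$.

**Lemma 4.** Write $\mu=\mu(p,v_b)$ and $u^*=u^*(p,v_b)$.

(i) If the probe resolves $p$, then $\|u^*-u_b\|<r$ and $|\hat\mu_b-\mu|\le6\tau$.

(ii) There is an absolute constant $C_0$ such that the probe resolves $p$ whenever $\{\varphi\le\mu+8\tau\}\subset B(u_b,r/4)$ and $|\{\varphi\le\mu+\tau\}|\ge C_0V$.

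*Proof.* Take $u_b=0$.

(i) Let $\mathcal H$ be the convex hull in the definition, so that $\varphi\le\hat\mu_b+4\tau$ on $\mathcal H$. Suppose that $\|u^*\|\ge r$, and put $s=0.6r/\|u^*\|$. The set $(1-s)\mathcal H+su^*$ has volume at least $0.4^3V\ge V/16$, and it lies in $B(0,r)\setminus B(0,r/4)$. It therefore contains a probe point. That point has $\hat\varphi\le\hat\mu_b+5\tau$, a contradiction.

Hence $(\mathcal H+u^*)/2$ lies in the disc and contains a probe point. There we find $\hat\mu_b-\tau\le(\hat\mu_b+4\tau+\mu)/2$, so $\mu\ge\hat\mu_b-6\tau$. Clearly $\mu\le\hat\mu_b+\tau$.

(ii) By John's theorem, after an affine map the set $\{\varphi\le\mu+\tau\}$ lies between $B(0,1)$ and $B(0,3)$. For large $C_0$, there are probe points within $1/100$ of each of $0,e_1/2,\dots,e_k/2$. They span a simplex whose original volume is at least $V$.

It follows that $\mu-\tau\le\hat\mu_b\le\mu+2\tau$, and that these points have $\hat\varphi\le\hat\mu_b+3\tau$. Any point with $\hat\varphi\le\hat\mu_b+5\tau$ has $\varphi\le\mu+8\tau$, so it lies in $B(0,r/4)$. ∎

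An *experiment* consists of $\nu+1$ groups of $n$ probes, where $\nu\in\{1,3\}$. All its probes have the same parameters and independent centres. The probes of the first group, called *anchors*, have centres uniform in $B(0,1)$. The others have centres uniform in $B(0,10)$. The experiment also specifies a length $\ell\le1$ and balls $I_1,\dots,I_\nu\subset B(0,2\ell)\subset\mathbb R^m$ of radius at least $\ell/4$.

Each anchor $a$ uses its own data to select, if possible, a vector $p$ that it resolves and for which $\hat\varphi(u_a)\le\hat\mu_a+2\tau$. By Lemma 4,

$$\Phi(a)-\langle p,u_a\rangle\le\mu(p,v_a)+9\tau. \tag{8}$$

A *match* is a tuple $(a,b_1,\dots,b_\nu)$, with one probe from each group, such that $v_{b_i}-v_a\in I_i$ and every $b_i$ resolves the vector $p$ selected by $a$.

Identify $w\in\mathbb R^k$ with $(w,0)$. A typical point $a$ is *admissible* for the experiment if $\tau\le K^{-40}t(a)$ and there is a linear map $P_a:\mathbb R^m\to\mathbb R^d$ such that

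$$P_ay\text{ has }v\text{-component }y,\qquad\|P_ay\|_a\le K^{-4}\ \text{ for }\|y\|\le2\ell.$$

Let $a$ be admissible, and write $t=t(a)$ and $p_0=\nabla_u\Phi(a)$. If $p$ satisfies (8), then $\langle p-p_0,w\rangle\le D_a(w)+9\tau$. Taking $\|w\|_a=K^{-20}$ and using (T1), we obtain

$$|\langle p-p_0,w\rangle|\le2K^{-17}t\,\|w\|_a\qquad(w\in\mathbb R^k). \tag{9}$$

Put $\psi_y(w)=D_a(P_ay+w)-\langle p-p_0,w\rangle$ and $\psi^*(y)=\min_w\psi_y(w)$. Up to a translation and an additive constant, $\psi_y$ is the function $\varphi$ on the slice $v=v_a+y$. In particular,

$$\mu(p,v_a+y)=\Phi(a)-\langle p,u_a\rangle+\langle\nabla\Phi(a)-(p,0),P_ay\rangle+\psi^*(y). \tag{10}$$

So $\psi^*$ is convex, and $-9\tau\le\psi^*(0)\le0$. For $\|y\|\le2\ell$, the estimates (5), (9) and (T1) give

$$\begin{gathered}\psi_y(w)\ge t/2\ \text{ if }\|w\|_a\ge2,\qquad\psi_y(w)\le t/4\ \text{ if }\|w\|_a\le K^{-4},\\ -4K^{-17}t\le\psi^*(y)\le D_a(P_ay).\end{gathered} \tag{11}$$

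Finally, let $\omega_a=\max\{\|w\|:w\in Z_a\cap\mathbb R^k\}$. The *scale* of $a$ is the power of two $r$ with $16\omega_a\le r<32\omega_a$. By (T2), the scale of an admissible point lies in $[\sqrt\tau,64]$.

**Lemma 5.** For every constant $c$ there is a constant $C$ with the following property. Suppose that $\ell\ge K^{-c}$ and

$$V=K^{-C}r\tau^{(k-1)/2},\qquad n=\lceil K^Cr^{-k\nu/(\nu+1)}\rceil.$$

Let $A$ be a set of admissible points of scale $r$ with $t(a)\le K^c\tau$, and suppose that $|A|\ge1/K$. Then, with probability $1-o(1)$, the number of matches with anchor in $A$ is $\gtrsim|A|n^{\nu+1}(\ell^mr^k)^\nu$.

*Proof.* For $a\in A$, define

$$H_i(a)=\{b:\ y=v_b-v_a\in I_i,\ \|b-a-P_ay\|\le r/8\}\subset B(0,10).$$

Its volume is of order $\pi:=\ell^mr^k$.

**Step-1: Every tuple with $a\in A$ and $b_i\in H_i(a)$ is a match.** Let $p$ satisfy (8). By (11), the set $\{\psi_y\le\psi^*(y)+8\tau\}$ lies in $B(0,2\omega_a)\subset B(0,r/8)$.

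By (11) and convexity, $\{\psi_y\le\psi^*(y)+\tau\}$ contains a translate of $(\tau/t)K^{-4}(Z_a\cap\mathbb R^k)$. By (T2), $|Z_a\cap\mathbb R^k|\gtrsim r\tau^{(k-1)/2}$. So for large $C$, Lemma 4(ii) shows that the probes at $a$ and at every $b_i$ resolve $p$. The vector $p_0$ satisfies (8) and the selection rule, so the anchor does select some $p$.

**Step-2: Bounded overlap.** Fix $b$, and let $a\in A$ satisfy $b\in H_i(a)$. Consider the points

$$x=a+P_a(v_b-v_a+y')+w,\qquad\|y'\|\le\ell r/64,\quad\|w\|_a\le K^{-4}.$$

They lie in $B(b,2r)$ and satisfy $\|x-a\|_a\le K^{-3}$. The central slice of a symmetric convex body is its largest, so they fill a volume $\gtrsim(\ell r)^mK^{-4k}|Z_a|$. Integrating (6) over $B(b,2r)$ now gives

$$|\{a\in A:b\in H_i(a)\}|\lesssim\Lambda K^{4k}\ell^{-m}r^k\le K^{C'}\pi,$$

where $C'$ depends only on $c$.

**Step-3: Second moment.** Let $\Xi$ count the tuples of Step-1. Its mean is of order $|A|n^{\nu+1}\pi^\nu$. By Step-2, once $i\ge1$ members of a tuple are fixed, the others complete it with probability $O(K^{C'}\pi^{\nu+1-i})$. Hence

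$$\frac{\operatorname{Var}\Xi}{(\mathbb E\Xi)^2}\lesssim K^{C'+1}\sum_{i=1}^{\nu+1}n^{-i}\pi^{1-i}.$$

Each term of the sum is $O(K^{-C}\ell^{-m\nu})$. For large $C$ the ratio tends to zero, and Chebyshev's inequality finishes the proof. ∎

With these parameters, an experiment uses at most

$$K^{3C}\,\tau^{-(k+3)/2}\,r^{k/(\nu+1)-1} \tag{12}$$

evaluations.

**Proof of Theorem 3.**

**Step-1: Pair experiments.** Take $k=d-1$, $\nu=1$, $\ell=K^{-8}$ and $I_1=[\ell,2\ell]$. Put $T_j=2K^{-j}$. For each $j\ge0$ with $T_j>\epsilon/2$, set $\tau=K^{-41}T_j$. Run one experiment $(j,r)$ for every power of two $r\in[\sqrt\tau,64]$, with $V$ and $n$ given by Lemma 5 for $c=41$. There are $O(1)$ values of $j$ and $O(\Lambda)$ experiments.

With $P_ay=yz_a$, every typical $a$ with $t(a)>T_{j+1}$ is admissible. Call such an anchor *good* for $j$.

A match $(a,b)$ proposes the vector $g=(p,q)$, where $q=(\hat\mu_b-\hat\mu_a)/y$ and $y=v_b-v_a$. We claim that $g$ is correct if $a$ is good. By (10) and Lemma 4(i), the number $y\langle g-\nabla\Phi(a),z_a\rangle$ is within $12\tau$ of $\psi^*(y)-\psi^*(0)$. By (11) and (T1), $|\psi^*(y)|\le4K^{-11}t$. Therefore

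$$|\langle g-\nabla\Phi(a),z_a\rangle|\le5K^{-3}t.$$

Any $z$ with $\|z\|_a=1$ can be written as $sz_a+w$, with $|s|\le2$, $w\in\mathbb R^k$ and $\|w\|_a\le3K$. By (9) and (5),

$$\langle g-\nabla\Phi(a),z\rangle\le10K^{-3}t+6K^{-16}t<D_a(z).$$

So $\Phi-\langle g,\cdot\rangle$ attains its minimum in $a+Z_a\subset B(0,3)$. This proves the claim.

**Step-2: Choosing a match.** The estimator cannot tell which anchors are good, so it uses the number of matches. Put $\theta_j=\Lambda^{-4(j+1)}$. Call experiment $(j,r)$ *active* if it has at least $\Lambda^{-2}\theta_jn^2\ell r^k$ matches. The estimator takes an active experiment with the largest $j$, and returns the proposal of a uniformly random match in it. If no experiment is active, it returns $0$.

Let $A_j$ be the set of typical points with $T_{j+1}<t(a)\le T_j$. Let $j^*$ be the largest $j$ with $|A_j|\ge\theta_j$; it exists by Lemma 3. For some $r^*$, the set $A$ of points of $A_{j^*}$ with scale $r^*$ has volume $\gtrsim\theta_{j^*}/\Lambda$. By Lemma 5, the experiment $(j^*,r^*)$ is active with probability $1-o(1)$.

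For $j\ge j^*$, the points that are not good for $j$ have volume $O(\theta_{j+1})$. By Lemma 4(i), every match satisfies

$$v_b-v_a\in I_1,\qquad\|u_b-u^*(p,v_b)\|<r.$$

Given $a$ and $p$, these conditions have probability $O(\ell r^k)$. So the expected number of such pairs whose anchor is not good is $O(\Lambda^{-2})$ times the threshold for being active.

Apply Markov's inequality and a union bound over the experiments. With probability $1-O(\Lambda^{-1/2})$, such pairs form a fraction at most $\Lambda^{-1/2}$ of the matches in every active experiment with $j\ge j^*$. The output is therefore correct with probability $1-o(1)$.

Since $r\ge\sqrt\tau$ and $\tau\ge K^{-42}\epsilon$, the total cost by (12) is at most $K^{C''}\epsilon^{-9/4}$ for $d=2$, and $K^{C''}\epsilon^{-5/2}$ for $d=3$. Here $C''$ is absolute and $\gamma$ is arbitrarily small. This proves both cases.

**Step-3: Dimension four.** Now (12) equals $K^{3C}\tau^{-3}r^{1/2}$. Run only those pair experiments for which this is at most $K^{-2}\epsilon^{-3}$. If $(j^*,r^*)$ is among them, Step-2 applies unchanged.

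Suppose it is not. Since $r^*\le64$ and $\tau\ge K^{-42}\epsilon$, there is an absolute constant $c_1\ge20$ such that every $a\in A$ satisfies

$$t(a)\le K^{c_1}\epsilon,\qquad\omega_a\ge K^{2-c_1}.$$

Choose $w\in Z_a\cap\mathbb R^3$ of length $\omega_a$. Some coordinate satisfies $|w_i|\ge\omega_a/2$, and the index $i$ is the same on at least a third of $A$. Split the coordinates anew, with $v=(x_i,x_4)$ and $k=m=2$. Define

$$P_a(1,0)=w/w_i,\qquad P_a(0,1)=z_a-(z_a)_i\,w/w_i.$$

Then $\|P_ay\|_a\le K^{c_1}\|y\|$.

To cover this case, the estimator always runs further experiments with

$$k=2,\qquad\nu=3,\qquad\ell=K^{-3c_1-4},\qquad\tau=\epsilon\ell.$$

It runs one for each $i\in\{1,2,3\}$ and each power of two $r\in[\sqrt\tau,64]$, using Lemma 5 with $c=4c_1+4$. The discs $I_1,I_2,I_3$ have radius $\ell/4$, and their centres are equally spaced on the circle of radius $\ell$. Call a match *flat* if some $q\in\mathbb R^2$ satisfies

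$$|\hat\mu_{b_l}-\hat\mu_a-\langle q,v_{b_l}-v_a\rangle|\le22\tau\qquad(l=1,2,3).$$

If there is a flat match, the estimator returns $(p,q)$. Otherwise it proceeds as in Step-2.

*Every flat match gives a correct vector.* The three offsets $v_{b_l}-v_a$ span a triangle containing $B(0,\ell/4)$. The convex function $\mu(p,v_a+y)-\mu(p,v_a)-\langle q,y\rangle$ vanishes at $0$ and is at most $34\tau$ on this triangle. It is therefore at least $-136\epsilon\|y\|$ everywhere. Together with (8), this gives

$$\Phi(a+z)\ge\Phi(a)+\langle(p,q),z\rangle-137\epsilon\qquad(\|z\|\le1),$$

and Lemma 1 applies.

*A flat match exists if $(j^*,r^*)$ was omitted.* The chosen third of $A$ is admissible for the new experiments, and a part of it of volume at least $1/K$ has a common scale. By Lemma 5, with probability $1-o(1)$ some match has its anchor there. For $\|y\|\le2\ell$, (11) and (T1) give

$$\psi^*(\pm y)\le K^3(2K^{c_1}\ell)^2K^{c_1}\epsilon\le\tau.$$

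Since $\psi^*$ is convex and $\psi^*(0)\ge-9\tau$, we get $|\psi^*(y)-\psi^*(0)|\le10\tau$. By (10) and Lemma 4(i), the match is flat.

By (12), the new experiments cost at most $K^{C''}\epsilon^{-11/4}$ for an absolute constant $C''$. For a small absolute $\gamma$, the total cost is at most $\epsilon^{-3}/K=\epsilon^{-3+\gamma}$. ∎

## V. Comparison with Other Estimators

We now show that the shift in Theorem 2 cannot be dropped, and that Theorem 1 depends on nonadaptivity. Take $\bar x=0$, and let Assumption 1 hold.

**Proposition 1.** Let $d\ge2$ and $\epsilon\le cL/\sqrt d$. Run (1) from $y_0=0$ with any deterministic $\beta(i)\in(0,1]$ and $\lambda_i>0$. If $y_n$ succeeds on all convex $L$-Lipschitz functions, then $n\gtrsim\sigma^2L^2d^2/(\delta^2\epsilon^4)$.

*Proof.* We have $y_n=\sum_iw_i\tilde g(i)$ with $w_i\ge0$ and $\sum_i w_i\le1$. Write $y_n=S+W$, where $W$ collects the oracle noise and does not depend on $f$.

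Success on $f=0$ means that $\mathbb P(\|W\|\le\epsilon)\ge2/3$. Given the $U_i$, the vector $W$ is Gaussian. The trace of its covariance is the squared norm of a centred Gaussian vector, and it has mean $s^2=\frac12\sigma^2d\sum_i w_i^2/\lambda_i^2$. Applying Lemma 2 twice gives $2/3\le\sqrt e/10+10\sqrt e\,\epsilon/s$. Hence

$$\sum_iw_i^2/\lambda_i^2\lesssim\epsilon^2/(\sigma^2d).$$

Next write $x=(x',x_d)$, and take

$$f(x)=\max\{L\|x'\|,\ 8\epsilon(x_d+2\delta)\}.$$

Every $g\in\partial f(B(0,\delta))$ satisfies $\|g'\|/L+g_d/(8\epsilon)=1$. With probability at least $1/3$, the vector $S$ is within $2\epsilon$ of such a $g$. In that case $\|S'\|/L+S_d/(8\epsilon)\ge1/2$.

The difference quotient of $f$ along $U$ lies between $0$ and $8\epsilon U_d$. So $S_d\ge0$ and $\mathbb E\|S'\|\le8\epsilon\sqrt d$. Also, $\mathbb ES_d=8\epsilon\sum_i w_i\pi_i$, where $\pi_i$ is the probability that the second term of $f$ is the larger one at $\lambda_iU$. Taking expectations gives $\sum_i w_i\pi_i\ge1/12$.

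Lemma 2, applied given $U_d$, yields $\pi_i\lesssim\epsilon(1+\delta/\lambda_i)/(L\sqrt d)$. Therefore $\sum_i w_i/\lambda_i\gtrsim L\sqrt d/(\delta\epsilon)$. The claim follows from $(\sum_i w_i/\lambda_i)^2\le n\sum_i w_i^2/\lambda_i^2$. ∎

**Proposition 2.** Fix $d,L,\sigma,\delta$. If queries may depend on earlier values, then $\epsilon^{-2+o(1)}$ evaluations suffice under Assumption 2.

*Proof.* The function

$$\phi(g)=\min_{y\in[-\delta,\delta]^d}\Big[f(y)+\frac{\epsilon}{2\delta}\|y\|^2-\langle g,y\rangle\Big]$$

is concave, and its maximum over $[-L,L]^d$ is $f(0)$. By Lemma 1, any $g$ with $\phi(g)\ge f(0)-\epsilon\delta/2$ satisfies (2).

Consider ternary search on a convex Lipschitz function of one variable, with values known to within $\tau$. If a discarded third contains a minimizer, then convexity shows that the adjacent query point is $2\tau$-optimal. So the best point observed in $O(\log(1/\tau))$ steps is $O(\tau)$-optimal.

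Nest this search over the $2d$ coordinates of $g$ and $y$, with $\tau$ a small multiple of $\epsilon$. This finds a suitable $g$ from $O(\log^{2d}(1/\epsilon))$ values. Each value is obtained by averaging $O(\epsilon^{-2}\log(1/\epsilon))$ evaluations. ∎

## VI. Conclusion

For convex and mildly weakly convex Lipschitz objectives in dimension $d\ge5$, a single random shift of the centre lowers the cost of the tracking step of [1] by a factor of order at least $L/\epsilon$ when $\epsilon$ is small. No nonadaptive scheme can gain more than a further logarithm. Below dimension five, collisions between distant clusters of queries give a polynomial improvement, with exact exponents $9/4$ and $5/2$ in dimensions two and three. The exact exponent in dimension four, and whether the logarithm in Corollary 1 is needed, remain open.
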